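# Sharp rates and control spaces for the Robin approximation of mixed boundary control problems

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A Γ-convergence theorem for optimal control problems identifies the limits of optimal pairs (see [5]), but it leaves two questions open:

"*How fast do the optimal pairs converge, and how rough may the controls be before the limit problem is lost?*"

We answer both for the approximation studied by Acquistapace and Briani [1], using the following notion of convergence.

**Definition 1.1** *Let $Y,\mathcal U$ be Hilbert spaces and $F_\varepsilon:Y\times\mathcal U\to[0,\infty]$, $\varepsilon\ge0$. We say that $F_\varepsilon$ Γ-converges to $F_0$ if, along every sequence $\varepsilon\to0^+$:*

**(i)** *$F_0(y,u)\le\liminf F_\varepsilon(y_\varepsilon,u_\varepsilon)$ whenever $(y_\varepsilon,u_\varepsilon)\rightharpoonup(y,u)$;*

**(ii)** *each $(y,u)$ is a strong limit of pairs with $F_\varepsilon(y_\varepsilon,u_\varepsilon)\to F_0(y,u)$.*

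This implies the Γ-convergence of [1] for the weak as well as the strong topologies.

Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a bounded $C^{1,1}$ domain whose boundary is divided into $\Gamma_0$ and $\Gamma_1$ by a nonempty $C^{1,1}$ interface $\Sigma$. Let $\mathcal A=\operatorname{div}(\mathbf aD\,\cdot)$ be a system with bounded measurable, pointwise coercive, complex coefficients, and let $\partial_A$ be its conormal derivative. In [1] the mixed problem

$$y_t=\mathcal Ay,\qquad y(0)=y_0,\qquad y=u_0\ \text{ on }\Gamma_0,\qquad \partial_Ay=u_1\ \text{ on }\Gamma_1\tag{1.1}$$

is approximated by the Robin problems

$$y_t=\mathcal Ay,\qquad y(0)=y_0,\qquad \vartheta_\varepsilon\,\partial_Ay+(1-\vartheta_\varepsilon)y=u\ \text{ on }\partial\Omega,\tag{1.2}$$

where $u=(u_0,u_1)$ and

$$\vartheta_\varepsilon(x)=\max\Big\{\varepsilon,\ 1-\varepsilon-\frac{1-2\varepsilon}{\varepsilon}\operatorname{dist}(x,\Gamma_1)\Big\}.\tag{1.3}$$

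Put $H=L^2(\Omega)$, $Y=L^2(0,T;H)$ and, for $0\le s\le\frac12$,

$$V_s=\widetilde H^s(\Gamma_0)\times[H^{1-s}(\Gamma_1)]^*,\qquad \mathcal U_s=L^2(0,T;V_s).$$

The space $V_s$ carries any fixed Hilbert norm inducing its topology. The control space of [1] is $\mathcal U_{1/2}$, and the others are larger. For $y_0\in H$ we minimize

$$F_\varepsilon(y,u)=\begin{cases}\|y\|_Y^2+\|u\|^2_{\mathcal U_s}&\text{if $y$ is the state corresponding to $u$,}\\+\infty&\text{otherwise.}\end{cases}\tag{1.4}$$

The state equation is (1.2) for $\varepsilon>0$ and (1.1) for $\varepsilon=0$. The main theorem of [1] asserts Γ-convergence for $s=\frac12$, without a rate.

Our answers depend on a single ellipticity constant $K>1$, defined in (H2) below. For Hermitian coefficients with eigenvalues in $[m,M]$, $m<M$, one can take $K=\sqrt{M/m}$. Set

$$\alpha=\frac1{2K},\qquad s_K=\frac12-\frac1{2K}.$$

We prove that for $s_K<s\le\frac12$ the problems Γ-converge and the optimal pairs converge at the rate $\varepsilon^{s-s_K}$ (Theorem 4.2). In the setting of [1] the rate is thus $\varepsilon^{1/(2K)}$, whatever the dimension and the size of the system. The resolvents converge in norm at the rate $\varepsilon^{1/K}$.

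None of these exponents can be improved. For each $K>1$ and each geometry as above, we exhibit one real symmetric scalar operator with the following properties.

- Both rates are attained, the first for all $y_0$ outside a closed hyperplane (Theorem 5.3).
- Γ-convergence to the mixed problem fails for $0\le s\le s_K$ (Theorem 5.4).
- For $s=\frac12$ and the same data $y_0$, no Lipschitz functions $\vartheta_\varepsilon:\partial\Omega\to[\varepsilon,1]$ give the optimal pairs an order of convergence larger than $1/(2K)$ (Theorem 5.5).

In particular, if $K$ is unrestricted, as in [1], then no $s<\frac12$ and no power of $\varepsilon$ works for all operators.

The closest quantitative work we know is that of Costabel and Dauge [7]. For the Laplacian in a smooth planar domain they expand the solution of a Robin–Neumann problem and find terms of order $\varepsilon\log\varepsilon$. This corresponds to the limiting value $K=1$; for $K>1$ our sharp rate has no logarithm. Robin penalization of Dirichlet data and controls, without an interface, is studied in [3], [4], [6], and distributed controls with mixed conditions in [12]. The eigenvalue asymptotics of [14] assume square integrable normal derivatives, and the optimal regularity theory of [16] requires regular coefficients. Neither is available here. For measurable coefficients, the estimates of [13], [10] give a gain of integrability, but not the exponents above.

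Section 2 contains the main tool: the energy of a solution of the mixed problem in a boundary strip of width $t$ is $O(t^{1/K})$. In Section 3 we compare the Robin and mixed resolvents. Section 4 gives the convergence theorem and Section 5 the lower bounds. No result of [1] is used in the proofs.

A few conventions are in force throughout. Functions take values in $\mathbb C^N$, the norm of $H$ is $\|\cdot\|$, and the pairings $\langle\cdot,\cdot\rangle$ extend the $L^2$ scalar product on the boundary. The space $\widetilde H^s(\Gamma_i)$ consists of the elements of $H^s(\partial\Omega)$ vanishing outside $\Gamma_i$, so that $\widetilde H^{1/2}=H^{1/2}_{00}$. We write $d=\operatorname{dist}(\cdot,\partial\Omega)$, $\rho=\operatorname{dist}(\cdot,\Sigma)$ and $\Omega_t=\{x\in\Omega:d(x)<t\}$. Constants $C,c>0$ are independent of $\varepsilon$ and of the scale parameters. In Sections 2 and 3, $t$ is a distance and not a time.

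## 2 The mixed problem

The following hypotheses are assumed in all statements.

**(H0)** $\Omega\subset\mathbb R^n$, $n\ge2$, is a bounded connected open set of class $C^{1,1}$, with outer normal $\nu$.

**(H1)** $\partial\Omega$ is the disjoint union of $\Gamma_0,\Gamma_1,\Sigma$. The $\Gamma_i$ are relatively open, and their closures are $C^{1,1}$ manifolds with common boundary $\Sigma\neq\emptyset$.

**(H2)** $\mathbf a:\Omega\to\mathcal L(\mathbb C^{nN})$ is measurable, and there are $K>1$, $\mu>0$ such that, for a.e. $x$ and all $\xi$,

$$|\xi|^2+|\eta|^2\le(K+K^{-1})\operatorname{Re}(\eta,\xi),\qquad \eta=\mu^{-1}\mathbf a(x)\xi.\tag{2.1}$$

This way of measuring ellipticity is customary in quasiconformal theory [2]. Every bounded, uniformly coercive $\mathbf a$ satisfies it for some $K$. In the Hermitian case take $K=\sqrt{M/m}$ and $\mu=\sqrt{mM}$. Inequality (2.1) is equivalent to $|\eta-\xi|\le\frac{K-1}{K+1}|\eta+\xi|$. This is a bound on the norm of $(\mathbf a-\mu)(\mathbf a+\mu)^{-1}$, so $\mathbf a^*$ satisfies (H2) with the same constants.

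**Lemma 2.1** *If $\xi,\eta$ satisfy (2.1) and $P$ is an orthogonal projection, then*

$$|P\eta|^2+|(I-P)\xi|^2\le K\operatorname{Re}(\eta,\xi).\tag{2.2}$$

**Proof.** Put $\xi_\pm=(\eta\pm\xi)/2$, so that $|\xi_-|\le\frac{K-1}{K+1}|\xi_+|$. The left side equals

$$|\xi_++(2P-I)\xi_-|^2\le(|\xi_+|+|\xi_-|)^2\le K(|\xi_+|^2-|\xi_-|^2)=K\operatorname{Re}(\eta,\xi).\qquad\square$$

Let $a(v,\varphi)=\int_\Omega(\mathbf aDv,D\varphi)\,dx$. If $v\in H^1(\Omega)$ and $\mathcal Av\in H$, then $\partial_Av\in H^{-1/2}(\partial\Omega)$ is defined by

$$\langle\partial_Av,\varphi\rangle=a(v,\varphi)+(\mathcal Av,\varphi)\qquad\forall\varphi\in H^1(\Omega).\tag{2.3}$$

Let $H^1_{\Gamma_0}$ be the space of $H^1(\Omega)$ functions vanishing on $\Gamma_0$. The mixed operator $A$ is the restriction of $\mathcal A$ to

$$D(A)=\{p\in H^1_{\Gamma_0}:\ \mathcal Ap\in H,\ \ \langle\partial_Ap,\varphi\rangle=0\ \ \forall\varphi\in H^1_{\Gamma_0}\}.$$

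For $p\in D(A)$ and $0<\ell\le1$ we set $[p]_\ell=\|Dp\|+\ell\|Ap\|$.

We use two systems of coordinates, both bi-Lipschitz if $r_0\le1$ is small. The *collar coordinates* are

$$\Phi(\omega,t)=\omega-t\nu(\omega),\qquad\omega\in\partial\Omega,\quad0\le t\le r_0.$$

For $z\in\Sigma$ let $e(z)$ be the unit vector tangent to $\partial\Omega$, normal to $\Sigma$ and pointing into $\Gamma_0$. With $\Pi$ the nearest point projection onto $\partial\Omega$, the *tube coordinates* are

$$\Psi(z,x_1,x_2)=\Phi\big(\Pi(z+x_1e(z)),x_2\big),\qquad x_1+ix_2=re^{i\phi},\quad r\le r_0,\quad 0\le\phi\le\pi.$$

Here $\Gamma_0$ corresponds to $\phi=0$ and $\Gamma_1$ to $\phi=\pi$, and $r$ is comparable to $\rho$. The fields $\nu,e$ are Lipschitz and the signed distance from $\partial\Omega$ is $C^{1,1}$ near $\partial\Omega$. Hence the differentials of $\Phi$ and $\Psi$ differ a.e. by $O(t)$ and $O(r)$ from the isometries

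$$(\dot\omega,\dot t)\mapsto\dot\omega-\dot t\,\nu(\omega),\qquad(\dot z,\dot x_1,\dot x_2)\mapsto\dot z+\dot x_1e(z)-\dot x_2\nu(z).$$

Let $\nabla$ and $dm$ be the gradient and the measure of the product metric, so that $dm=d\omega\,dt$ or $dm=r\,dr\,d\phi\,dz$. (If $n=2$, $dz$ is the counting measure.) For $\varphi$ supported in the chart,

$$\mu^{-1}a(p,\varphi)=\int(\tilde{\mathbf a}\nabla p,\nabla\varphi)\,dm,$$

where $\tilde{\mathbf a}$ differs by $O(t)$, or $O(r)$, from $\mu^{-1}\mathbf a$ read through the above isometry. Therefore $\tilde{\mathbf a}$ is bounded and coercive, and it satisfies (2.1) and (2.2) with an extra factor $1+Ct$, or $1+Cr$, on the right. In the next two proofs $\eta=\tilde{\mathbf a}\nabla p$.

Near the interface we adapt the planar argument of Piccinini and Spagnolo [15]. It applies in every dimension because $\Sigma$ has codimension two, and to systems because of Lemma 2.1.

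**Lemma 2.2** *For $p\in D(A)$, $R>0$ and $0<\ell\le1$,*

$$\|Dp\|_{L^2(\{\rho<R\})}\le C(R/\ell)^\alpha[p]_\ell.$$

**Proof.** Let $\Sigma_r$ be the tube of radius $r$, let $S_r$ be its lateral surface with measure $r\,d\phi\,dz$, and put $E(r)=\int_{\Sigma_r}\operatorname{Re}(\eta,\nabla p)\,dm$. Test the equation with $p$ times radial Lipschitz approximations of the indicator of $\Sigma_r$. For a.e. $r$ we obtain

$$E(r)\le\|\eta_r\|_{L^2(S_r)}\|p\|_{L^2(S_r)}+C\|Ap\|\,\|p\|_{L^2(\Sigma_r)},$$

where $\eta_r$ is the radial component of $\eta$. Since $p=0$ at $\phi=0$, we have $\int_0^\pi|p|^2d\phi\le4\int_0^\pi|\partial_\phi p|^2d\phi$. By (2.2), the first term on the right is thus at most

$$r\int_{S_r}\big(|\eta_r|^2+|r^{-1}\partial_\phi p|^2\big)\le Kr(1+C_1r)E'(r).$$

The second is at most $Cr\|Ap\|\sqrt{E(r)}$. Put $\psi(r)=(r/(1+C_1r))^\alpha$, so that $\psi/\psi'=2Kr(1+C_1r)$. Where $E>0$ we get

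$$(\sqrt E/\psi)'\ge-Cr^{-\alpha}\|Ap\|.$$

Integration from $r$ to $r_0\ell$ gives $\sqrt{E(r)}\le C(r/\ell)^\alpha[p]_\ell$. This proves the claim for $R\le c\ell$, and for larger $R$ it is trivial. □

Away from $\Sigma$ we need a strictly faster decay. For real symmetric Dirichlet problems, the method of Davies [8], based on Hardy's inequality, gives the energy exponent $1/K$. That would leave a logarithm in Theorem 2.4, and we must also cover the Neumann condition. As $K>1$, we can fix $\gamma$ with

$$\frac1K<\gamma<\frac1{K+K^{-1}-1}<1.$$

We take $r_0$ small in terms of $\gamma$.

**Lemma 2.3** *Let $0<R\le r_0$, $p\in H^1(\Omega)$ and $\mathcal Ap\in H$. Let $\chi:\partial\Omega\to[0,1]$ be Lipschitz, with gradient bounded by $2/R$, and extend it constantly along normals. Assume either*

**(a)** *$\chi p=0$ on $\partial\Omega$, in which case put $g=0$; or*

**(b)** *$\chi\,\partial_Ap=g\in L^2(\partial\Omega)$.*

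*Then, with $Q=\Phi(\{\chi>0\}\times(0,R))$, we have for $0<t\le R$*

$$\|\chi Dp\|^2_{L^2(\Omega_t)}\le C(t/R)^\gamma\mathcal M,\qquad\mathcal M=\|Dp\|^2_{L^2(Q)}+R^2\|\mathcal Ap\|^2+R\|g\|^2_{L^2(\partial\Omega)}.$$

**Proof.** Let $X=L^2(\partial\Omega,\chi^2d\omega)$ and $E(t)=\int_0^t\operatorname{Re}(\eta,\nabla p)_X\,d\tau$. Split $\nabla p=(\nabla'p,\partial_\tau p)$ and $\eta=(\eta',\eta_\tau)$ into tangential and normal parts.

In case (a), use in (2.3) the function $\chi^2p$ times approximations of the indicator of $\{\tau<t\}$. For a.e. $t$,

$$E(t)\le\Big|\Big(\eta_\tau(t),\int_0^t\partial_\tau p\,d\tau\Big)_X\Big|+C\mathcal M\frac tR.$$

The last term bounds the contributions of $\nabla'\chi$ and $\mathcal Ap$, by the Poincaré inequality on normal segments of length $t$.

In case (b), $p(\cdot,t)\in H^1(\partial\Omega)$ for a.e. $t$. Use the test function equal to $\chi^2(p(\cdot,\tau)-p(\cdot,t))$ for $\tau<t$ and to zero elsewhere. The same Poincaré inequality gives

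$$E(t)\le\Big|\Big(\int_0^t\eta'\,d\tau,\nabla'p(t)\Big)_X\Big|+C\mathcal M\frac tR+C\|g\|_{L^2(\partial\Omega)}\sqrt{tE(t)}.$$

For any $\delta>0$, the last term is at most $\delta E(t)+C_\delta\mathcal Mt/R$.

Define $b_1,b_2$ by

$$\big((1-\delta)b_1,\,b_2\big)=\begin{cases}(\|\eta_\tau\|_X,\ \|\partial_\tau p\|_X)&\text{in case (a),}\\(\|\nabla'p\|_X,\ \|\eta'\|_X)&\text{in case (b),}\end{cases}$$

and put $q(t)=t^{-1}\int_0^tb_2\,d\tau$. The number $\Lambda=1+1/\gamma$ exceeds $K+K^{-1}$. So, by (2.1), if $\delta$ and $r_0$ are small we have in both cases

$$E/t\le b_1q+C\mathcal M/R,\qquad b_1^2+b_2^2\le\Lambda E'.$$

Set $\widetilde E=E-\frac\gamma2tq^2$. Since $tq^2\le\int_0^tb_2^2\le\Lambda E$, we have $\frac{1-\gamma}2E\le\widetilde E\le E$. Moreover

$$\begin{aligned}\widetilde E'-\frac\gamma t\widetilde E&\ge\frac{b_1^2+b_2^2}\Lambda-\gamma q(b_1+b_2)+\frac{\gamma(1+\gamma)}2q^2-\frac{C\mathcal M}R\\&=\frac1\Lambda\sum_{i=1}^2\Big(b_i-\frac{1+\gamma}2q\Big)^2-\frac{C\mathcal M}R.\end{aligned}$$

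Thus $(t^{-\gamma}\widetilde E)'\ge-C\mathcal Mt^{-\gamma}/R$. Integrate from $t$ to $R$, using $\gamma<1$ and $\widetilde E(R)\le C\mathcal M$. □

**Theorem 2.4** *For $p\in D(A)$, $t>0$ and $0<\ell\le1$,*

$$\|Dp\|_{L^2(\Omega_t)}\le C(t/\ell)^\alpha[p]_\ell.\tag{2.4}$$

**Proof.** It suffices to treat $t\le\ell\le r_0$. Put $R_j=2^{-j}\ell$ and choose $J$ with $t\le R_J<2t$. On $\partial\Omega$ define piecewise linear functions of $\rho$ as follows. The function $\chi_0$ equals $1$ for $\rho\ge\ell$ and $0$ for $\rho\le\ell/2$. For $1\le j\le J$, the function $\chi_j$ equals $1$ on $[R_j,2R_j]$ and $0$ outside $(R_j/2,3R_j)$.

Apply Lemma 2.3 with $R=R_j$ and $g=0$, using case (a) for $\chi_j1_{\Gamma_0}$ and case (b) for $\chi_j1_{\Gamma_1}$. In each application $\mathcal M\le C(R_j/\ell)^{1/K}[p]_\ell^2$. This is obvious for $j=0$, and follows from Lemma 2.2 for $j\ge1$. The part of $\Omega_t$ where no $\chi_j$ equals $1$ lies in $\{\rho<3t\}$, and there Lemma 2.2 applies directly. Hence

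$$\|Dp\|^2_{L^2(\Omega_t)}\le C(t/\ell)^{1/K}\Big(1+\sum_{j=0}^J(t/R_j)^{\gamma-1/K}\Big)[p]_\ell^2.$$

The sum is bounded because $\gamma>1/K$. □

## 3 The Robin problems

Let $0<\varepsilon\le\varepsilon_0$, where $\varepsilon_0\le r_0$ is small, and put $\beta_\varepsilon=(1-\vartheta_\varepsilon)/\vartheta_\varepsilon$. Then $0\le\beta_\varepsilon\le1/\varepsilon$. Moreover $\beta_\varepsilon=\varepsilon/(1-\varepsilon)$ on $\Gamma_1$, and $\beta_\varepsilon\ge1/(2\varepsilon)$ where $\operatorname{dist}(\cdot,\Gamma_1)\ge\varepsilon$. Let $-A_\varepsilon$ be the operator associated with the form

$$a_\varepsilon(v,\varphi)=a(v,\varphi)+\int_{\partial\Omega}\beta_\varepsilon(v,\varphi),\qquad v,\varphi\in H^1(\Omega),$$

and let $A_0=A$. For $|\lambda|\ge1$ set $\ell=|\lambda|^{-1/2}$ and

$$\|v\|_{\varepsilon,\ell}^2=\ell^{-2}\|v\|^2+\|Dv\|^2+\int_{\partial\Omega}\beta_\varepsilon|v|^2.$$

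The values $a_\varepsilon(v,v)$ lie in a fixed sector of half-angle less than $\pi/2$. So there is $\theta_0>\pi/2$ such that $|\lambda\|v\|^2+a_\varepsilon(v,v)|\ge c\|v\|^2_{\varepsilon,\ell}$ for $\lambda$ in

$$\mathcal S=\{\lambda:|\lambda|\ge1,\ |\arg\lambda|\le\theta_0\}.$$

The same holds for $a$, without the boundary term. All the $A_\varepsilon$, $\varepsilon\ge0$, generate analytic semigroups of contractions.

Throughout this section $\lambda\in\mathcal S$, $f\in H$, $p_\varepsilon=R(\lambda,A_\varepsilon)f$, $p=p_0$ and $w=p_\varepsilon-p$. Coerciveness and the inequality $\|p\|^2_{L^2(\partial\Omega)}\le C\|p\|\,\|p\|_{H^1}$ give

$$\|p_\varepsilon\|_{\varepsilon,\ell}+\|p\|_{\varepsilon,\ell}\le C\ell\|f\|,\qquad\|\mathcal Ap_\varepsilon\|+\|Ap\|\le C\|f\|,\qquad\|p\|_{L^2(\partial\Omega)}\le C\ell^{3/2}\|f\|.\tag{3.1}$$

**Proposition 3.1** *We have*

$$\|w\|_{\varepsilon,\ell}\le C\varepsilon^\alpha\ell^{1-\alpha}\|f\|,\qquad\|w\|\le C\varepsilon^{2\alpha}\ell^{2-2\alpha}\|f\|.\tag{3.2}$$

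*In particular $\|R(1,A_\varepsilon)-R(1,A)\|_{\mathcal L(H)}\le C\varepsilon^{1/K}$.*

**Proof.** By (3.1) we may assume $\varepsilon<\ell$. For $\varphi\in H^1(\Omega)$,

$$\lambda(w,\varphi)+a_\varepsilon(w,\varphi)=-\langle\partial_Ap,\varphi\rangle-\int_{\Gamma_1}\beta_\varepsilon(p,\varphi).\tag{3.3}$$

The last integral is bounded by $C\varepsilon^{1/2}\ell^{3/2}\|f\|\,\|\varphi\|_{\varepsilon,\ell}$.

Let $O=\{x\in\Omega:\operatorname{dist}(x,\Gamma_0)<\varepsilon\}$. By (H1), $O$ is covered with bounded overlap by collar cylinders of size $C\varepsilon$, each containing in its base a set of measure at least $c\varepsilon^{n-1}$ on which $\beta_\varepsilon\ge1/(2\varepsilon)$. The Poincaré inequality in these cylinders gives $\|\varphi\|_{L^2(O)}\le C\varepsilon\|\varphi\|_{\varepsilon,\ell}$.

Put $\psi=(1-\operatorname{dist}(\cdot,\Gamma_0)/\varepsilon)_+$. Since $(1-\psi)\varphi\in H^1_{\Gamma_0}$, (2.3) yields

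$$|\langle\partial_Ap,\varphi\rangle|=|\langle\partial_Ap,\psi\varphi\rangle|\le C\big(\|Dp\|_{L^2(\Omega_\varepsilon)}+\varepsilon\|Ap\|\big)\|\varphi\|_{\varepsilon,\ell}.$$

The first estimate follows from (2.4) and (3.1) on taking $\varphi=w$.

For the second we use the Aubin–Nitsche duality argument. Given $g\in H$, let $q_\varepsilon=R(\bar\lambda,A_\varepsilon^*)g$ and $q=q_0\in H^1_{\Gamma_0}$. By (3.3) with $\varphi=q$,

$$(w,g)=\lambda(w,q_\varepsilon-q)+a_\varepsilon(w,q_\varepsilon-q)-\int_{\Gamma_1}\beta_\varepsilon(p,q).\tag{3.4}$$

By the first estimate, for $\mathbf a$ and for $\mathbf a^*$, this is bounded by $C(\varepsilon^{2\alpha}\ell^{2-2\alpha}+\varepsilon\ell^3)\|f\|\,\|g\|$. □

Writing $p_\varepsilon=w+p$ and using $\beta_\varepsilon\le1/\varepsilon$, we deduce

$$\|\beta_\varepsilon p_\varepsilon\|_{L^2(\partial\Omega)}\le C\varepsilon^{\alpha-1/2}\ell^{1-\alpha}\|f\|.\tag{3.5}$$

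This allows us to extend Theorem 2.4 to the Robin problems, uniformly in $\varepsilon$.

**Lemma 3.2** *For all $t>0$ we have $\|Dp_\varepsilon\|_{L^2(\Omega_t)}\le Ct^\alpha\ell^{1-\alpha}\|f\|$.*

**Proof.** For $t\ge\ell$ use (3.1), and for $t\ge\varepsilon$ use (2.4) and (3.2). For $t<R:=\min\{\varepsilon,\ell\}$ apply Lemma 2.3(b) with $\chi=1$ and $g=-\beta_\varepsilon p_\varepsilon$. The case $t=R$, together with (3.1) and (3.5), gives $\mathcal M\le CR^{2\alpha}\ell^{2-2\alpha}\|f\|^2$. The claim follows since $\gamma>2\alpha$. □

We pass to boundary norms through the classical weighted trace theorem ([11], Chapter 1, Section 10, applied in local charts). For $|\sigma|<\frac12$, the trace is bounded from the space normed by $\|v\|+\|d^{-\sigma}Dv\|$ into $H^{1/2+\sigma}(\partial\Omega)$, and it has a bounded right inverse. The latter can be chosen independent of $\sigma$: in a half-space, take the Fourier multiplier $\exp(-x_n\sqrt{1+|\xi|^2})$.

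**Lemma 3.3** *Let $0<s\le\frac12$ and $\sigma=\frac12-s$. If $v\in H^1(\Omega)$, $\mathcal Av\in H$ and $0<\ell\le1$, then*

$$\|v\|_{H^{1-s}(\partial\Omega)}+\|\partial_Av\|_{H^{-s}(\partial\Omega)}\le C\big(\|d^{-\sigma}Dv\|+\ell^{-1/2}\|v\|_{H^1}+\ell^{1/2}\|\mathcal Av\|\big).$$

**Proof.** The first term is estimated by the trace theorem. For the second, lift $g\in H^{1/2}(\partial\Omega)$ to $G\in H^1(\Omega)$ with $\|G\|+\|d^\sigma DG\|\le C\|g\|_{H^s}$. As $\sigma<\frac12$, integration along normals gives $\|G(\cdot,t)\|_{L^2(\partial\Omega)}\le C\|g\|_{H^s}$ for $t\le r_0$. Hence $\|G\|_{L^2(\Omega_\ell)}\le C\ell^{1/2}\|g\|_{H^s}$. Now take $\varphi=(1-d/\ell)_+G$ in (2.3). □

The controls will act through the boundary operator

$$Bv=v-\partial_Av.$$

For $v\in D(A_\varepsilon)$, $\varepsilon>0$, it equals $v/\vartheta_\varepsilon$. For $v\in D(A)$ it equals $-\partial_Av$ on $\Gamma_0$ and $v$ on $\Gamma_1$. We measure the pair of its restrictions in $V_s^*=[\widetilde H^s(\Gamma_0)]^*\times H^{1-s}(\Gamma_1)$.

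**Proposition 3.4** *Let $s_K<s\le\frac12$. For $0\le\varepsilon\le\varepsilon_0$,*

$$\|Bp_\varepsilon\|_{V_s^*}+\|Bp_\varepsilon\|_{H^{-s}(\partial\Omega)}\le C\ell^{1/2}\|f\|,\qquad\|Bp_\varepsilon-Bp\|_{V_s^*}\le C\varepsilon^{s-s_K}\ell^{s_K}\|f\|.$$

**Proof.** Here $\sigma=\frac12-s<\alpha$ and $\alpha-\sigma=s-s_K$. Summing (2.4) and Lemma 3.2 over dyadic strips gives $\|d^{-\sigma}Dp_\varepsilon\|\le C\ell^{1-\alpha}\|f\|$. Summing only over the strips in $\Omega_\varepsilon$, and using (3.2) elsewhere, gives

$$\|d^{-\sigma}Dw\|\le C\varepsilon^{\alpha-\sigma}\ell^{1-\alpha}\|f\|.$$

Since $\mathcal Aw=\lambda w$, we also have

$$\ell^{-1/2}\|w\|_{H^1}+\ell^{1/2}\|\mathcal Aw\|\le C\ell^{-1/2}\|w\|_{\varepsilon,\ell}\le C\varepsilon^\alpha\ell^{s_K}\|f\|.$$

Apply Lemma 3.3 to $p_\varepsilon$, using (3.1), and to $w$. It remains to note that on $\Gamma_1$ we have $Bp_\varepsilon=p_\varepsilon/(1-\varepsilon)$ and $Bw=w+\frac\varepsilon{1-\varepsilon}p_\varepsilon$. □

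## 4 Γ-convergence and its rate

Let $s_K<s\le\frac12$, and let $B_*$ be the operator $B$ built with $\mathbf a^*$. For $\varepsilon\ge0$, the state corresponding to $u\in\mathcal U_s$ is $y=S_\varepsilon y_0+L_\varepsilon u$, where

$$(S_\varepsilon y_0)(t)=e^{tA_\varepsilon}y_0,\qquad\big((L_\varepsilon u)(t),f\big)=\int_0^t\big\langle u(\tau),B_*e^{(t-\tau)A_\varepsilon^*}f\big\rangle\,d\tau\quad\forall f\in H.\tag{4.1}$$

This is the identity obtained by testing (1.1) or (1.2) with $e^{(t-\tau)A_\varepsilon^*}f$ and applying Green's formula. It is the dual form of the usual semigroup representation of the state. For $\varepsilon>0$ and $s=\frac12$ it gives the variational solution of (1.2).

**Lemma 4.1** *The operators $L_\varepsilon:\mathcal U_s\to L^q(0,T;H)$ are uniformly bounded for each $q\in[2,4)$, and*

$$\|L_\varepsilon-L_0\|_{\mathcal L(\mathcal U_s,Y)}\le C\varepsilon^{s-s_K},\qquad\|S_\varepsilon-S_0\|_{\mathcal L(H,Y)}\le C\varepsilon^{1/K}.$$

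**Proof.** Write the semigroups as Dunford integrals over $\partial\mathcal S$. For $0<\theta<1$ and $0<t\le T$ we have $\int_{\partial\mathcal S}|e^{\lambda t}||\lambda|^{-\theta}|d\lambda|\le Ct^{\theta-1}$. Proposition 3.4, applied to $\mathbf a^*$, and Proposition 3.1 therefore give

$$\|B_*e^{tA_\varepsilon^*}\|_{\mathcal L(H,V_s^*)}\le Ct^{-3/4},\qquad\|B_*(e^{tA_\varepsilon^*}-e^{tA^*})\|_{\mathcal L(H,V_s^*)}\le C\varepsilon^{s-s_K}t^{-1+s_K/2},$$

$$\|e^{tA_\varepsilon}-e^{tA}\|_{\mathcal L(H)}\le C\varepsilon^{2\alpha}t^{-\alpha}.$$

Since $s_K>0$, the claims on $L_\varepsilon$ follow from Young's inequality. The claim on $S_\varepsilon$ follows from $\alpha<\frac12$. □

**Theorem 4.2** *Assume (H0), (H1), (H2), and let $s_K<s\le\frac12$ and $y_0\in H$. Then $F_\varepsilon$ Γ-converges to $F_0$ on $Y\times\mathcal U_s$. For $0\le\varepsilon\le\varepsilon_0$ there is a unique optimal pair $(\hat y_\varepsilon,\hat u_\varepsilon)$, and*

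$$\|\hat u_\varepsilon-\hat u_0\|_{\mathcal U_s}+\|\hat y_\varepsilon-\hat y_0\|_Y\le C\varepsilon^{s-s_K}\|y_0\|,\qquad|\min F_\varepsilon-\min F_0|\le C\varepsilon^{s-s_K}\|y_0\|^2.$$

**Proof.** By Lemma 4.1, the relation $y_\varepsilon=S_\varepsilon y_0+L_\varepsilon u_\varepsilon$ passes to weak limits. Weak lower semicontinuity of the norms then gives Definition 1.1(i). For (ii), use the pairs $(S_\varepsilon y_0+L_\varepsilon u,u)$ if $F_0(y,u)<\infty$, and the constant sequence otherwise.

The cost is a coercive quadratic function of $u$. Its unique minimizer is characterized by $\hat u_\varepsilon=-L_\varepsilon^*\hat y_\varepsilon$, whence

$$\hat y_\varepsilon=(I+L_\varepsilon L_\varepsilon^*)^{-1}S_\varepsilon y_0,\qquad\min F_\varepsilon=(\hat y_\varepsilon,S_\varepsilon y_0)_Y.$$

The inverse has norm at most $1$, so these expressions are Lipschitz functions of $(S_\varepsilon,L_\varepsilon)$ on bounded sets. Lemma 4.1 gives the estimates. □

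## 5 Lower bounds

Fix $K>1$ and any $\Omega,\Gamma_0,\Gamma_1$ satisfying (H0) and (H1). From now on $N=1$ and $\mathbf a$ is real symmetric, with eigenvalues in $[K^{-1},K]$ and

$$\mathbf a=K^{-1}I+(K-K^{-1})\,D\rho\otimes D\rho\qquad\text{near }\Sigma.\tag{5.1}$$

One may take $\mathbf a=I$ elsewhere. This is the classical radial coefficient of [13], [15], placed around the interface. Hypothesis (H2) holds with $\mu=1$, and all the $A_\varepsilon$ are self-adjoint.

In tube coordinates $D\rho=\cos\phi\,e(z)-\sin\phi\,\nu(z)+O(r)$. Hence $\tilde{\mathbf a}=\mathbf a_0+O(r)$, where $\mathbf a_0$ multiplies the radial component by $K$ and the others by $K^{-1}$. On each half-disc $z=\mathrm{const}$, the change of variable

$$\zeta=r^\alpha e^{i\phi/2}$$

turns the form of $\mathbf a_0$ into the Dirichlet form on a quarter disc. The Dirichlet side goes to the real axis and the Neumann side to the imaginary axis.

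We first build controls concentrating at $\Sigma$. Fix an even function $g\in C_c^\infty(\{1<|x|<2\})$ with $g\ge0$ and $\int_{\mathbb R}g=\pi$. Let $G$ be its Poisson integral in the upper half-plane, and set $G_h=h^{-\alpha}G(h^{-\alpha}\zeta)$ for small $h>0$. Since $|G|\le C(1+|\zeta|)^{-1}$ and $|DG|\le C(1+|\zeta|)^{-2}$,

$$|G_h|\le Cr^{-\alpha},\qquad|\nabla G_h|\le\frac{Cr^{\alpha-1}}{(h^\alpha+r^\alpha)^2}\le Cr^{-1-\alpha}.\tag{5.2}$$

As $h\to0$, $G_h$ converges with its gradient, for $r>0$, to $G_0=r^{-\alpha}\sin(\phi/2)$. This is the dual singular function in the sense of [9].

Let $\chi(r)$ be a smooth cutoff, equal to $1$ near $0$ and to $0$ near $r_0$, and put $Z_h=\chi G_h$ for $h\ge0$. For small $h>0$ we have $Z_h\in H^1(\Omega)$, with trace $g_h=h^{-\alpha}g((r/h)^\alpha)$ on $\Gamma_0$. Extend $g_h$ by zero to $\Gamma_1$; it is supported where $h<r<4^Kh$. From (5.2), and by interpolation between $L^2$ and $H^1$,

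$$\|Z_h\|_{H^1(\Omega)}\le Ch^{-\alpha},\qquad\|g_h\|_{H^s(\partial\Omega)}\le Ch^{s_K-s}\quad(0\le s\le1).\tag{5.3}$$

**Lemma 5.1** *For each $p\in D(A)$ the limit $\kappa(p)=\lim_{h\to0}\langle Bp,g_h\rangle$ exists, and*

$$|\kappa(p)|\le C\ell^{-\alpha}\big(\|p\|_{H^1}+\ell\|Ap\|\big),\qquad0<\ell\le1.\tag{5.4}$$

*The functional $\kappa$ is unbounded with respect to the $H^1(\Omega)$ norm.*

**Proof.** Since $Z_h=g_h$ on $\Gamma_0$,

$$\langle Bp,g_h\rangle=-\langle\partial_Ap,Z_h\rangle=-(Ap,Z_h)-a(p,Z_h).\tag{5.5}$$

As a function of $\zeta$, $G_h$ is harmonic, smooth up to the boundary and even in $\operatorname{Re}\zeta$, while $\chi p$ vanishes on the real axis. Thus $\int(\mathbf a_0\nabla(\chi p),\nabla G_h)\,dm=0$, and

$$a(p,Z_h)=\int\big((\tilde{\mathbf a}-\mathbf a_0)\nabla p,\nabla Z_h\big)\,dm+K\int\chi'\,(G_h\,\partial_rp-p\,\partial_rG_h)\,dm.$$

By (5.2), $|Z_h|+r|\nabla Z_h|\le Cr^{-\alpha}\in L^2(dm)$. Dominated convergence shows that the limit exists, and that

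$$|\kappa(p)+(Ap,Z_0)|\le C\|p\|_{H^1}.\tag{5.6}$$

The function $Z=Z_0\min\{1,r/\ell\}$ lies in $H^1_{\Gamma_0}$, with $\|DZ\|\le C\ell^{-\alpha}$ and $\|Z_0-Z\|\le C\ell^{1-\alpha}$. Writing $(Ap,Z_0)=-a(p,Z)+(Ap,Z_0-Z)$, we obtain (5.4).

Suppose $\kappa$ were bounded for the $H^1$ norm. By (5.6) and the Riesz theorem there would be $v\in H^1_{\Gamma_0}$ with

$$(p-Ap,Z_0)=(p,v)+a(p,v)=(p-Ap,v)\qquad\forall p\in D(A).$$

Then $Z_0=v$, which is impossible because $DZ_0\notin L^2$. □

Let $s_K<s\le\frac12$, and introduce the adjoint states

$$\hat p_\varepsilon(t)=\int_t^Te^{(\tau-t)A_\varepsilon}\hat y_\varepsilon(\tau)\,d\tau.$$

Comparison with the zero control gives $\|\hat u_\varepsilon\|^2_{\mathcal U_s}+\|\hat y_\varepsilon\|_Y^2\le\|S_\varepsilon y_0\|_Y^2$. As $A_\varepsilon$ is self-adjoint and nonpositive, it follows that

$$\|\hat p_\varepsilon'\|_Y+\|A_\varepsilon\hat p_\varepsilon\|_Y+\|\hat p_\varepsilon\|_{L^2(0,T;H^1)}\le C\|y_0\|.\tag{5.7}$$

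By (4.1), the optimality condition reads

$$(\hat u_\varepsilon,u)_{\mathcal U_s}=-\int_0^T\langle B\hat p_\varepsilon,u\rangle\,dt\qquad\forall u\in\mathcal U_s.\tag{5.8}$$

We must exclude the possibility that optimization removes the singularity detected by $\kappa$.

**Lemma 5.2** *There is a closed hyperplane $\mathcal N_s\subset H$ with the following property. If $y_0\notin\mathcal N_s$, there are $t_0\in(0,T)$ and $k_0>0$ such that the controls $u_h=1_{(0,t_0)}(t)\,(g_h,0)$ satisfy*

$$|(\hat u_0,u_h)_{\mathcal U_s}|\ge k_0\qquad\text{for all small }h.\tag{5.9}$$

**Proof.** By (5.4), $|\kappa(e^{tA}f)|\le Ct^{-(1+\alpha)/2}\|f\|$ for $0<t\le2T$. For a.e. $t$,

$$\kappa(\hat p_0(t))=k(t):=\int_t^T\kappa\big(e^{(\tau-t)A}\hat y_0(\tau)\big)\,d\tau.$$

Indeed, as functions of the source $\hat y_0$, both sides are bounded maps from $Y$ to $L^2(0,T)$, and they agree on $L^2(0,T;D(A))$.

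Since $(1+\alpha)/2<3/4$, the function $t^{-(1+\alpha)/2}$ belongs to $L^{q'}(0,T)$ for some $q\in[2,4)$. By Lemma 4.1, $\hat y_0=S_0y_0+L_0\hat u_0$ belongs to $L^q(0,T;H)$. So $k$ is continuous, and $y_0\mapsto k(0)$ is a bounded linear functional on $H$. Let $\mathcal N_s$ be its kernel.

To see that this functional is nonzero, take $y_0=-2Av$ with $v\in D(A)$. The spectral theorem gives $\|S_0y_0\|_Y^2\le2a(v,v)$. Therefore $\|\hat u_0\|_{\mathcal U_s}\le C\|v\|_{H^1}$, and the contribution of $L_0\hat u_0$ to $k(0)$ is $O(\|v\|_{H^1})$. The contribution of $S_0y_0$ is

$$-\int_0^T\kappa(2Ae^{2\tau A}v)\,d\tau=\kappa(v)-\kappa(e^{2TA}v).$$

Hence $|k(0)-\kappa(v)|\le C\|v\|_{H^1}$, and Lemma 5.1 provides a $v$ for which $k(0)\ne0$.

If $y_0\notin\mathcal N_s$, choose $t_0$ with $\int_0^{t_0}k\,dt\ne0$. By (5.8),

$$(\hat u_0,u_h)_{\mathcal U_s}=-\Big\langle B\int_0^{t_0}\hat p_0\,dt,\ g_h\Big\rangle\longrightarrow-\int_0^{t_0}k\,dt\qquad(h\to0).\qquad\square$$

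The first consequence is that the rates of Theorem 4.2 and Proposition 3.1 are attained.

**Theorem 5.3** *Let $\mathbf a$ be as in (5.1), let $s_K<s\le\frac12$ and $y_0\notin\mathcal N_s$. There is $c>0$ such that, for all small $\varepsilon$,*

$$\|\hat u_\varepsilon-\hat u_0\|_{\mathcal U_s}\ge c\,\varepsilon^{s-s_K},\qquad\|R(1,A_\varepsilon)-R(1,A)\|_{\mathcal L(H)}\ge c\,\varepsilon^{1/K}.$$

**Proof.** By (3.5) with $\lambda=1$ and by (5.7), the function $B\hat p_\varepsilon=(1+\beta_\varepsilon)\hat p_\varepsilon$ has norm at most $C\varepsilon^{-s_K}$ in $L^2((0,T)\times\partial\Omega)$. So (5.8) and (5.3) give

$$|(\hat u_\varepsilon,u_h)_{\mathcal U_s}|\le C(h/\varepsilon)^{s_K}.$$

Take $h=\delta\varepsilon$, with $\delta$ fixed so small that the right side is at most $k_0/2$. By (5.9) and (5.3),

$$k_0/2\le|(\hat u_\varepsilon-\hat u_0,u_h)_{\mathcal U_s}|\le C(\delta\varepsilon)^{s_K-s}\|\hat u_\varepsilon-\hat u_0\|_{\mathcal U_s}.$$

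This is the first bound.

For the second, choose $p\in D(A)$ with $\kappa(p)\ne0$, and use the notation of Section 3 with $\lambda=1$ and $f=p-Ap$. Take $\varphi=Z_\varepsilon$ in (3.3). By (5.2), $Z_\varepsilon$ is bounded in $L^2(\partial\Omega)$, so by (5.5) the right side tends to $\kappa(p)$. By (5.3), $\|Z_\varepsilon\|_{\varepsilon,1}\le C\varepsilon^{-\alpha}$. Hence $\|w\|_{\varepsilon,1}\ge c\varepsilon^\alpha$. Identity (3.4) with $g=f$ now gives

$$(w,f)=\|w\|^2+a_\varepsilon(w,w)-\int_{\Gamma_1}\beta_\varepsilon|p|^2\ge c\varepsilon^{1/K}-C\varepsilon,$$

and the claim follows since $K>1$. □

At the endpoint $s=s_K$, convergence itself is lost.

**Theorem 5.4** *Let $\mathbf a$ be as in (5.1) and $y_0\in H$. There are controls $u_\varepsilon\in\mathcal U_{1/2}$, vanishing on $\Gamma_1$, and a nonzero $y_*\in Y$ such that*

$$u_\varepsilon\to0\ \text{ in }\mathcal U_{s_K},\qquad S_\varepsilon y_0+L_\varepsilon u_\varepsilon\to S_0y_0+y_*\ \text{ in }Y.$$

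*Consequently, for $0\le s\le s_K$, Definition 1.1(i) fails on $Y\times\mathcal U_s$ along a strongly convergent sequence, however the states are defined for controls outside $\mathcal U_{1/2}$.*

**Proof.** Regard $(g_h,0)$ as a control constant in time, with $h=1/j$. For $f\in Y$ put

$$\bar p=\int_0^T\!\!\int_t^Te^{(\tau-t)A}f(\tau)\,d\tau\,dt\in D(A).$$

Then $(f,L_0(g_h,0))_Y=\langle B\bar p,g_h\rangle\to\kappa(\bar p)$. So $L_0(g_h,0)$ converges weakly to some $y_*\in Y$. For $f=v-(T-t)Av$ with $v\in D(A)$, we have $\bar p=T^2v/2$. As $\kappa\ne0$, this shows that $y_*\ne0$.

By (5.3), $g_h$ is bounded in $H^{s_K}$ and tends to zero in $L^2$. Thus $(g_h,0)\rightharpoonup0$ in $\mathcal U_{s_K}$. Mazur's lemma in $\mathcal U_{s_K}\times Y$ gives finite convex combinations $u^j\in\mathcal U_{1/2}$ with $u^j\to0$ in $\mathcal U_{s_K}$ and $L_0u^j\to y_*$ in $Y$.

Let $j(\varepsilon)\to\infty$ so slowly that $\varepsilon^\alpha\|u^{j(\varepsilon)}\|_{\mathcal U_{1/2}}\to0$, and put $u_\varepsilon=u^{j(\varepsilon)}$. Lemma 4.1 with $s=\frac12$ gives the convergence of the states. The costs remain bounded, whereas $F_0(S_0y_0+y_*,0)=+\infty$. □

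It remains to show that the slow convergence is not caused by the particular choice (1.3). For $s=\frac12$, the definitions of $A_\varepsilon$ and $L_\varepsilon$ make sense for any Lipschitz $\vartheta_\varepsilon:\partial\Omega\to[\varepsilon,1]$, because $v\mapsto v/\vartheta_\varepsilon$ is bounded on $H^{1/2}(\partial\Omega)$. Formulas (5.7) and (5.8) remain valid, with a constant independent of $\vartheta_\varepsilon$.

**Theorem 5.5** *Let $\mathbf a$ be as in (5.1), $s=\frac12$, $y_0\notin\mathcal N_{1/2}$ and $\alpha'>\frac1{2K}$. There is $\varepsilon_1>0$ such that, for $\varepsilon<\varepsilon_1$ and for every Lipschitz function $\vartheta_\varepsilon:\partial\Omega\to[\varepsilon,1]$ in (1.2),*

$$\|\hat u_\varepsilon-\hat u_0\|_{\mathcal U_{1/2}}+\|\hat y_\varepsilon-\hat y_0\|_Y>\varepsilon^{\alpha'}.$$

**Proof.** Suppose the left side is at most $\varepsilon^{\alpha'}$. The constants below do not depend on $\vartheta_\varepsilon$. Put $W=\hat p_\varepsilon-\hat p_0$ and $b=BW$. By (5.8), $\|b\|_{L^2(0,T;V_{1/2}^*)}\le\varepsilon^{\alpha'}$. In particular $b$ has norm at most $C\varepsilon^{\alpha'}$ in $L^2(0,T;[\widetilde H^{1/2}(\Gamma_i)]^*)$ for $i=0,1$.

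Fix $s_1\in(s_K,\frac12)$. The bound $|B\hat p_\varepsilon|\le|\hat p_\varepsilon|/\varepsilon$, estimate (5.7) and Proposition 3.4 for the mixed operator give $\|b\|_{L^2(0,T;H^{-s_1}(\partial\Omega))}\le C/\varepsilon$.

We use three classical facts ([11], Chapter 1, Section 11). The spaces $\widetilde H^\sigma(\Gamma_i)$, $0\le\sigma\le1$, form an interpolation scale. For $0\le\sigma<\frac12$ one has $H^\sigma(\partial\Omega)=\widetilde H^\sigma(\Gamma_0)\oplus\widetilde H^\sigma(\Gamma_1)$. For the same $\sigma$, Hardy's inequality $\|\rho^{-\sigma}v\|_{L^2(\partial\Omega)}\le C\|v\|_{H^\sigma(\partial\Omega)}$ holds.

Let $0<\theta<\frac12$. Interpolating between $\frac12$ and $s_1$ on each $\Gamma_i$, and adding the two parts, we obtain

$$\|b\|_{L^2(0,T;H^{-1/2}(\partial\Omega))}\le C_\theta\,\varepsilon^{\alpha'(1-\theta)-\theta}.$$

The function $W$ solves a problem in which $\vartheta_\varepsilon$ no longer appears:

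$$-W_t-\mathcal AW=\hat y_\varepsilon-\hat y_0,\qquad\partial_AW=W-b,\qquad W(T)=0.$$

Test it with $W$. The inequality $\|W\|^2_{L^2(\partial\Omega)}\le C\|W\|\,\|W\|_{H^1}$ and Gronwall's lemma give

$$\|W\|_{L^2(0,T;H^1)}\le C_\theta\,\varepsilon^{\alpha'(1-\theta)-\theta}.$$

Choose $h=C_0\varepsilon^{\alpha'/\alpha}$, with $C_0$ so large that, by (5.3), $|(\hat u_\varepsilon-\hat u_0,u_h)_{\mathcal U_{1/2}}|\le k_0/2$. On $\Gamma_0$ we have $B\hat p_\varepsilon=W/\vartheta_\varepsilon$. By (5.9), (5.8), (5.3) and Hardy's inequality with $\sigma=\frac12-\theta$,

$$\frac{k_0}2\le\frac1\varepsilon\int_0^{t_0}\!\!\int_{\Gamma_0}|W|\,g_h\le\frac{C_\theta}\varepsilon\,h^{1-\alpha-\theta}\,\|W\|_{L^2(0,T;H^1)}\le C_\theta\,\varepsilon^{\frac{\alpha'}\alpha-1-\theta\left(1+\alpha'+\frac{\alpha'}\alpha\right)}.$$

For small $\theta$ the last exponent is positive, so this is impossible for small $\varepsilon$. □

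**Remark 5.6** The exponents are optimal for the class (H2); an individual operator may behave better. For example, the Laplacian satisfies (H2) for every $K>1$, so Theorem 4.2 applies to it for all $0<s\le\frac12$, with any exponent smaller than $s$. The lower bounds concern optimal pairs and resolvents. We do not claim that the estimate for the minimum values in Theorem 4.2 is sharp.
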